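# How Much Numerical Error Can the Metropolis Adjusted Langevin Algorithm Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis adjusted Langevin algorithm (MALA) is often run on a numerical approximation of the target density. This paper determines when its spectral gap survives errors that are uniformly small in both the log-density and its gradient. For convex potentials with bounded Hessian and a small step size $h$, we give a necessary and sufficient condition. When it holds, no bounded error with bounded gradient closes the gap. When it fails, arbitrarily small smooth errors do, and this can happen for a sub-Gaussian target. Among the potentials $(1+\|x\|^2)^{p/2}$ with $1\le p\le 2$, the unstable ones are exactly those with $1<p<3/2$. For $3/2\le p<2$, with the dimension and the error size fixed, the worst-case gap is $\exp(-\Theta(h^{-a(p)}))$ as $h\to0$, for an explicit $a(p)>0$. For the standard Gaussian in dimension $d\ge2$ and errors of size $\epsilon\le1$, the worst-case gap at the best step size is of order $\min\{\sqrt{\log d/d},\ \log^2d/(\epsilon^2d)\}$. The single error $\epsilon\cos\|x\|$ attains this order.

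**Key words.** Markov Chain Monte Carlo, Langevin algorithm, spectral gap, perturbation analysis, lower bounds

## 1. Introduction

Markov Chain Monte Carlo (MCMC) samplers for a density $\pi\propto e^{-U}$ on $\mathbb R^d$ need to evaluate the potential $U$. In Bayesian inverse problems this usually involves a numerical solver, so the density that is actually sampled is
$$
\widehat\pi\propto e^{-U-W},\qquad W\in\mathcal W_\epsilon:=\Big\{W\in C^1(\mathbb R^d):\ \sup|W|\le\epsilon,\ \sup\|\nabla W\|\le\epsilon\Big\}.
$$
For random walk Metropolis, the error $W$ changes the Poincaré constant by at most a factor $e^{O(\epsilon)}$ [10]. For MALA the error also enters the proposal, and its effect is less clear.

Cui, Dong, Jasra and Tong [4] study MALA under this error model. On bounded domains, they bound the $L^2(\pi)$ distance between the exact and numerical kernels by $O(\epsilon)$. For sub-Gaussian targets on $\mathbb R^d$, they state a bound of $O(\sqrt\epsilon)$. Either bound makes the numerical sampler inherit a spectral gap when $\epsilon$ is small.

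There are two questions about how far such results can go. The first is which targets admit any such guarantee. The second is how small $\epsilon$ must be, in terms of the step size and the dimension. We obtain the following answers.

1. For convex $U$ with $\nabla^2U\preceq LI$, $L\ge1$, and $h\le1/(4L)$, an explicit condition decides whether the gap is stable (Theorem 2.2). A sub-Gaussian target can violate it, so the $O(\sqrt\epsilon)$ bound fails in general. If $U$ is also strongly convex, the sharp rate is $\epsilon$ (Proposition 2.4).
2. For $U=(1+\|x\|^2)^{p/2}$ with $1<p<2$, there is a transition at $p=3/2$. Below it, arbitrarily small errors close the gap at every step size. At and above it, the gap stays positive for $h\le1/8$. For a fixed error size, however, its worst case decays faster than any power of $h$ (Theorem 3.1).
3. For the standard Gaussian, the largest error size that preserves the order of the optimally tuned gap is of order $d^{-1/4}\log^{3/4}d$ (Theorem 4.1).

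### 1.1. Related literature

General perturbation bounds for MCMC assume that two kernels are close in a suitable norm [4, 11, 19]. Our examples show that an accurate density and an accurate gradient need not provide this closeness. It has long been known that roundoff of the state can destroy geometric ergodicity [16]. In our setting the state is exact and the perturbed chain is still reversible. The effect of rough potentials on MALA is studied in [13, 20], whereas our bad errors are small together with their derivatives.

Conditions for geometric ergodicity of exact MALA are given in [12, 17]. Liu and Tong [9] and Qin [14] prove explicit gap bounds for strongly log-concave targets, and [9] allows a non-smooth Lipschitz part. We do not require $\widehat\pi$ to be log-concave.

The closest lower bounds are those of Lee, Shen and Tian [8], which follow a cosine construction of Chewi et al. [3] and are refined in [14]. At a fixed condition number greater than one, they give a gap of $O(\log d/d)$. The hard target in [8] depends on $h$ and has third derivatives of order $h^{-1/2}$. For Gaussian targets, [8] gives the bound $O(\sqrt{\log d/d})$. At the price of one logarithm, Theorem 4.1 obtains the $1/d$ obstruction from one target for all step sizes. That target is arbitrarily close to the Gaussian in every derivative, and we match the bound exactly over $\mathcal W_\epsilon$.

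Several of our tools are standard. Bounding the gap through states with high rejection probability goes back to [18]. Combining kernel overlap with isoperimetry follows [1, 5, 9]. Treating small and large sets by different acceptance estimates is an idea used in [14].

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\|\cdot\|_\pi$ for the norm on $L^2(\pi)$ and its operator norm. The vector $\xi$ is always standard Gaussian. Numerical MALA with step size $h$ proposes
$$
y=x-h\nabla(U+W)(x)+\sqrt{2h}\,\xi .
$$
With $q(x,y)$ the proposal density, define
$$
r(x,y)=\frac{\widehat\pi(y)q(y,x)}{\widehat\pi(x)q(x,y)},\qquad \beta=q\min\{1,r\},\qquad A_W(x)=\int\beta(x,y)\,dy .
$$
The transition kernel is $P_W(x,dy)=\beta(x,y)dy+(1-A_W(x))\delta_x(dy)$, and $P_0$ is exact MALA. We use the spectral gap of [4] and its worst case over errors:
$$
\kappa(h,W)=1-\sup_{f:\ \mathrm{var}_{\widehat\pi}f>0}\frac{\mathrm{var}_{\widehat\pi}(P_Wf)}{\mathrm{var}_{\widehat\pi}f},\qquad \kappa_*(h,\epsilon)=\inf_{W\in\mathcal W_\epsilon}\kappa(h,W).
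$$
The chain is geometrically ergodic if and only if $\kappa(h,W)>0$ [15]. Note that $e^{-2\epsilon}\le\widehat\pi/\pi\le e^{2\epsilon}$. The positive constants $c,C$ may change between occurrences. All references to [4] are to its arXiv version of March 2022.

### 1.3. Organization

Section 2 gives the stability criterion. Sections 3 and 4 give quantitative results for power tails and for high-dimensional Gaussians. All proofs are in the appendices.

## 2. The Stability Criterion

We work with the following class of targets.

**Assumption 2.1.** $U\in C^2(\mathbb R^d)$, $e^{-U}$ is integrable, and $0\preceq\nabla^2U\preceq LI$ for some $L\ge1$.

Define the gradient step and the Bregman divergence
$$
T(x)=x-h\nabla U(x),\qquad D(x,y)=U(x)-U(y)-\langle\nabla U(y),x-y\rangle .
$$
Proposals from $x$ land near $T(x)$. When $\nabla U(x)$ is large, the leading terms of $\log r(x,y)$ are
$$
D(x,y)-\langle\nabla W(y),x-y\rangle .
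$$
The first term is a margin supplied by curvature. The second can be as large as $\epsilon h\|\nabla U(x)\|$. This suggests the condition
$$
\text{there is }R\ge1\text{ such that}\quad \|\nabla U(x)\|\le R\Big(1+\max_{y\in B(T(x),R)}D(x,y)\Big)\quad\text{for all }x. \tag{S}
$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $0<h\le1/(4L)$. Then $\kappa(h,0)>0$ and $\inf_xA_0(x)>0$. Moreover:*

1. *If (S) holds, then $\kappa_*(h,\epsilon)>0$ for every $\epsilon<\infty$.*
2. *If (S) fails, there is a smooth $W\in\mathcal W_1$, vanishing at infinity together with all its derivatives, such that for every $t\ne0$,*
$$
\kappa(h,tW)=0\qquad\text{and}\qquad\|P_0-P_{tW}\|_\pi\ge\inf_xA_0(x).
$$

Theorem 2.2 leaves no intermediate case. Either the gap survives errors of every size, or it is closed by errors that are arbitrarily small in every $C^k$ norm. Large errors are survivable because a bounded function cannot keep an unfavorable slope along a long segment.

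Light tails do not imply (S), as the next example shows.

**Example 2.3.** Let $d=1$, and let $U$ be even and smooth with $0\le U''\le1$. For integers $j\ge0$, let $U''=0$ on $[8^j,4\cdot8^j]$ and $U''=1$ on $[5\cdot8^j,7\cdot8^j]$. Then $cx\le U'(x)\le x$ for $x\ge8$, so $\pi$ is sub-Gaussian.

Take $h\le1/4$ and $x_j=3\cdot8^j$. Once $8^j\ge R$, both $x_j$ and $B(T(x_j),R)$ lie in an interval on which $U$ is affine. The maximum in (S) is then zero, while $U'(x_j)\to\infty$. Hence (S) fails.

Example 2.3 contradicts the bound $\|P_0-P_W\|_\pi=O(\sqrt\epsilon)$ stated after Proposition 4.4 of [4]. Here we read the Lipschitz hypothesis of that proposition as applying to $\nabla\log\pi$. Its proof uses it that way, and a sub-Gaussian density cannot have a Lipschitz logarithm. The faulty step is in the proof of Proposition 3.6 of [4], where the integral of a product is bounded by the product of the integrals.

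Strong convexity restores the bound, with a better rate.

**Proposition 2.4.** *Suppose Assumption 2.1 holds, $\nabla^2U\succeq mI$ with $m>0$, and $0<h\le1/(4L)$. There are $c,C$, depending on $U$ and $h$, such that for $0<\epsilon\le1$,*
$$
c\,\epsilon\le\sup_{W\in\mathcal W_\epsilon}\|P_0-P_W\|_\pi\le C\epsilon .
$$

## 3. Application: Targets with Power Tails

In this section $N(x)=(1+\|x\|^2)^{1/2}$ and $U=N^p$ with $1\le p\le2$. Assumption 2.1 holds with $L=2$, so exact MALA has a gap for $h\le1/8$.

Far from the origin, $D(x,T(x))$ is of order $h^2\|x\|^{3p-4}$ when $p>1$. The error term is of order $\epsilon h\|x\|^{p-1}$. The two exponents agree at $p=3/2$. For $3/2\le p\le2$, define
$$
\gamma=\frac{2p-3}{3p-4},\qquad \epsilon_h=h^{\frac{2-p}{3p-4}},\qquad\lambda=\frac{\epsilon}{\epsilon_h}.
$$

**Theorem 3.1.** *Let $0<\epsilon\le1$. The constants below depend only on $p$ and $d$.*

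1. *Let $1<p<3/2$ and $\max\{2p-2,\,2-p\}<\theta<1$. Then $W=\epsilon\cos(N^\theta)$ belongs to $\mathcal W_\epsilon$, and $\kappa(h,W)=0$ for every $h>0$.*
2. *Let $3/2<p\le2$ and $h\le1/8$. Then*
$$
c\,h\,e^{-CE}\le\kappa_*(h,\epsilon)\le C\min\{h,e^{-cE}\}, \tag{3.1}
$$
*where $E=\min\{\lambda^{1/\gamma},\ (\lambda^2/h)^{1/(1+2\gamma)}\}$.*
3. *Let $p=3/2$ and $h\le1/8$. Then (S) holds. Moreover, (3.1) holds with $E=0$ if $\epsilon\le h/8$, and with $E=\epsilon^2/h^3$ if $\epsilon\ge Ch$.*
4. *Let $p=1$ and $h\le1/8$. Then $ch\le\kappa_*(h,\epsilon)\le Ch$.*

For fixed $\epsilon\in(0,1]$ and $h\to0$, Theorem 3.1 gives the following picture.

| Tail exponent | Worst-case gap $\kappa_*(h,\epsilon)$ |
|---|---|
| $p=1$ | $\Theta(h)$ |
| $1<p<3/2$ | $0$ |
| $3/2\le p\le5/3$ | $\exp\big(-\Theta(h^{-p/(7p-10)})\big)$ |
| $5/3\le p<2$ | $\exp\big(-\Theta(h^{-(2-p)/(2p-3)})\big)$ |
| $p=2$ | $\Theta(h)$ |

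Reducing the step size is therefore not a remedy for numerical error when $1<p<2$. The curvature margin is quadratic in $h$, while the error term is linear.

For $3/2\le p<2$, the solver has to be refined together with the step size. Accuracy $\epsilon\le\epsilon_h/8$ keeps the gap of order $h$. An error size $\epsilon\ge C\epsilon_h\log^\gamma(1/h)$ can reduce it to $O(h^2)$.

## 4. Application: Gaussian Targets in High Dimensions

The Gaussian satisfies (S), but its tolerance to error deteriorates with the dimension. The next result allows the step size to be tuned freely.

**Theorem 4.1.** *Let $U(x)=\|x\|^2/2$, $d\ge2$ and $0\le\epsilon\le1$. Set*
$$
h_*=\min\Big\{\sqrt{\frac{\log d}{d}},\ \frac{\log^2d}{\epsilon^2d}\Big\}.
$$
*There are universal constants $c,C$ such that*
$$
c\,h_*\le\sup_{h>0}\kappa_*(h,\epsilon)\le\sup_{h>0}\kappa\big(h,\epsilon\cos\|\cdot\|\big)\le C\,h_* .
$$

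Theorem 4.1 shows that the optimally tuned gap keeps its error-free order exactly when $\epsilon=O(d^{-1/4}\log^{3/4}d)$. It also shows that knowing the error before choosing $h$ does not improve the worst-case order.

The extremal error is very regular. On every line, $\cos\|x\|$ is an entire function of exponential type at most one that is bounded by one on the real axis. By Bernstein's inequality, all its derivatives along unit directions are bounded by one. Thus $\|x\|^2/2+\epsilon\cos\|x\|$ has Hessian eigenvalues in $[1-\epsilon,1+\epsilon]$, and its higher directional derivatives are at most $\epsilon$. Even so, for fixed $\epsilon>0$ its gap is $O(\log^2d/d)$ at every step size.

The reason is that proposals from near the mode land in a thin shell of radius about $\sqrt{2hd}$. A radial slope of size $\epsilon$ across this shell lowers $\log r$ by an amount of order $\epsilon\sqrt{hd}$.

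## 5. Conclusion

We have characterized the smooth convex targets on which small-step MALA keeps a spectral gap under numerical error. We have also found the worst-case loss for power tails and for Gaussians. The results concern the spectral gap, and hence the worst starting region and test function. The trapping regions can have very small stationary mass, so we make no claim about mixing to a fixed accuracy from a warm start. We have not treated non-convex $U$ or the dependence of Theorem 3.1 on $d$.

## Appendix A. Proof for the stability criterion

Write $w_x=\nabla W(x)$, $\zeta=y-T(x)$ and $\delta=\nabla U(x)-\nabla U(y)$. Let
$$
D_W(x,y)=W(x)-W(y)-\langle w_y,x-y\rangle,
$$
and let $c_dh^{-d/2}$ be the normalizing constant of $q$. Apply $\|a+b\|^2=\|a-b\|^2+4\langle a,b\rangle$ to the exponent of $q(y,x)$, with $a=x-y$ and $b=h\nabla(U+W)(y)$. This gives
$$
\begin{aligned}
q(x,y)&=c_dh^{-d/2}\exp\Big(-\frac{\|\zeta+hw_x\|^2}{4h}\Big),\\
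q(x,y)r(x,y)&=c_dh^{-d/2}\exp\Big(D(x,y)+D_W(x,y)-\frac{\|\zeta-h\delta+hw_y\|^2}{4h}\Big).
\end{aligned}\tag{A.1}
$$
The density $\beta$ is the smaller of these two expressions.

Under Assumption 2.1, for unit vectors $v$ and $t\ge0$,
$$
D(x,x+tv)=\int_0^t\tau\langle v,\nabla^2U(x+\tau v)v\rangle\,d\tau,\qquad\|\nabla_yD\|\le L\|x-y\|,\qquad\|\delta\|^2\le2LD. \tag{A.2}
$$
The first two relations follow by differentiation. The last is the standard inequality for convex functions with $L$-Lipschitz gradient. In particular, $D(x,\cdot)$ is nondecreasing along rays from $x$. Also, $T$ is 1-Lipschitz when $hL\le1$.

We first present four auxiliary lemmas. The first supplies all our upper bounds on the gap.

**Lemma A.1.** *Suppose Assumption 2.1 holds. Let $h>0$, $W\in\mathcal W_\epsilon$, $x\in\mathbb R^d$ and $\ell>0$. Then*
$$
\kappa(h,W)\le2A_W(x),\qquad\|P_0-P_W\|_\pi\ge|A_0(x)-A_W(x)|, \tag{A.3}
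$$
$$
A_W(x)\le\mathbb P\big(\sqrt{2h}\|\xi\|>\ell-h\epsilon\big)+Ce^{2\epsilon}\Big(\frac{\ell}{\sqrt h}\Big)^d\sup_{y\in B(T(x),\ell)}e^{D(x,y)-\langle w_y,x-y\rangle}, \tag{A.4}
$$
*where $C$ depends only on $d$. In addition,*
$$
\kappa(h,W)\le\frac{2h+h^2\,\widehat\pi[(\partial_1U+\partial_1W)^2]}{\mathrm{var}_{\widehat\pi}(x_1)}. \tag{A.5}
$$

*Proof.* The function $A_W$ is continuous by Scheffé's lemma, and $\beta\le c_dh^{-d/2}$. So, as a ball $B$ shrinks to $x$,
$$
\langle 1_B,P_W1_B\rangle_\nu/\nu(B)\to1-A_W(x)\qquad\text{for }\nu\in\{\pi,\widehat\pi\}.
$$
Taking $\nu=\pi$ gives the second part of (A.3).

For any $f$ with $\widehat\pi f=0$ and $\|f\|_{\widehat\pi}=1$,
$$
\kappa(h,W)\le1-\langle f,P_Wf\rangle_{\widehat\pi}^2\le2\langle f,(I-P_W)f\rangle_{\widehat\pi}.
$$
The standardized indicator of $B$ gives the first part of (A.3). The standardized coordinate $x_1$ gives (A.5), because rejection can only reduce the squared jump.

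For (A.4), use $\beta\le q$ outside $B(T(x),\ell)$. Inside the ball, use $\beta\le qr$ and (A.1). ∎

We say that a kernel $K$ has *overlap* $a$ if the measure $K(x,\cdot)\wedge K(x',\cdot)$ has mass at least $a$ whenever $\|x-x'\|\le\sqrt h$. If $K$ is reversible with respect to $\nu$, define
$$
J_K(S)=\int_S K^2(x,S^c)\,\nu(dx)=\int K(x,S)K(x,S^c)\,\nu(dx).
$$
Cheeger's inequality [7], applied to $K^2$, bounds the gap of $K$ below by
$$
\frac18\Big(\inf_{0<\nu(S)\le1/2}\frac{J_K(S)}{\nu(S)}\Big)^2. \tag{A.6}
$$
We also use the following isoperimetric inequality. If $S_1,S_2$ are at distance at least $b>0$ and both have $\pi$-measure at least $t\in(0,1/2]$, then
$$
\pi\big((S_1\cup S_2)^c\big)\ge b\,t\,i(t). \tag{A.7}
$$
For log-concave $\pi$, it holds with a constant function $i=\psi>0$ depending on $\pi$ [2, 6]. For the standard Gaussian, it holds with $i(t)=c\sqrt{\log(1/t)}$ and a universal $c$ [1].

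**Lemma A.2.** *Suppose (A.7) holds with $i$ nonincreasing, and $e^{-2\epsilon}\le\nu/\pi\le e^{2\epsilon}$. If $K$ is $\nu$-reversible with overlap $a$, and $0<m=\nu(S)\le1/2$, then*
$$
J_K(S)\ge\tfrac18e^{-4\epsilon}\,a\,m\min\{1,\sqrt h\,i(m)\}.
$$

*Proof.* The kernel $K^2$ also has overlap $a$. Hence the sets
$$
S_1=\{x\in S:K^2(x,S^c)<a/2\},\qquad S_2=\{x\in S^c:K^2(x,S)<a/2\}
$$
are at distance at least $\sqrt h$. By reversibility,
$$
J_K(S)\ge\tfrac a2\max\{\nu(S\setminus S_1),\ \nu(S^c\setminus S_2)\}.
$$
If $\nu(S_1)<m/2$ or $\nu(S_2)<m/2$, this is at least $am/4$. Otherwise, use $J_K(S)\ge\frac a4\nu((S_1\cup S_2)^c)$ and apply (A.7) with $t=e^{-2\epsilon}m/2$. ∎

In particular, under Assumption 2.1, if $P_W$ has overlap $a$, then
$$
\kappa(h,W)\ge2^{-9}e^{-8\epsilon}a^2\min\{1,\psi^2h\}. \tag{A.8}
$$
The next lemma bounds the overlap in terms of
$$
F_x(y)=\langle w_y,x-y\rangle-\tfrac12D(x,y).
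$$

**Lemma A.3.** *Suppose Assumption 2.1 holds, $h\le1/(4L)$ and $W\in\mathcal W_\epsilon$. If $\|x'-x\|\le\sqrt h$, then*
$$
\beta(x',y)\ge c_de^{-3-3\epsilon-\epsilon^2}h^{-d/2}\exp\Big(-\frac{2\|y-T(x)\|^2}{h}-\max\{F_x(y),0\}\Big).
$$
*Consequently, the infimum over $x$ of the $y$-integral of the right side is an overlap for $P_W$ and a lower bound for $A_W$.*

*Proof.* Let $\zeta',\delta',D'$ be the values of $\zeta,\delta,D$ at $(x',y)$. Since $h\le1$ and $h\|\delta'\|^2\le D'/2$,
$$
\frac{\|\zeta'+hw_{x'}\|^2}{4h}\le\frac{\|\zeta'\|^2}{h}+\epsilon^2,\qquad
\frac{\|\zeta'-h\delta'+hw_y\|^2}{4h}\le\frac{\|\zeta'\|^2}{h}+\frac{D'}4+\epsilon^2 .
$$
Convexity of $D$ in its first argument and (A.2) give
$$
D'\ge D-\sqrt h\|\delta\|\ge D-\sqrt{D/2}\ge\tfrac34D-\tfrac12,
$$
so $\frac34D'\ge\frac12D-1$. Finally, $\|\zeta'\|^2\le2\|\zeta\|^2+2h$ and $D_W(x',y)\ge-3\epsilon-\langle w_y,x-y\rangle$. Substituting these bounds into (A.1) proves the claim. ∎

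The last lemma uses the boundedness of $W$ to locate proposals on which the error term is small.

**Lemma A.4.** *Let $W\in\mathcal W_\epsilon$, and let $x=y_0+sv$ with $s\ge0$ and $\|v\|=1$. For $\ell\ge1$ and $0<\rho\le1$, the cylinder*
$$
\{y_0-tv+u:\ 0\le t\le\ell,\ u\perp v,\ \|u\|\le\rho\}
$$
*has a subset of volume at least $c\rho^{d-1}$ on which $\langle w_y,x-y\rangle\le4\epsilon s/\ell+5\epsilon$. Here $c$ depends only on $d$.*

*Proof.* We may assume $\epsilon>0$. Fix $u$, and let $b$ be the length of the set of $t\in[0,\ell]$ where $\langle w_y,v\rangle\le4\epsilon/\ell$. Since $W$ changes by at most $2\epsilon$ along the segment,
$$
2\epsilon\ge\int_0^\ell\langle w_y,v\rangle\,dt\ge(\ell-b)\frac{4\epsilon}{\ell}-b\epsilon\ge4\epsilon-5b\epsilon .
$$
Thus $b\ge2/5$. Now integrate over $u$ and use $x-y=(s+t)v-u$. ∎

To construct bad errors, fix a smooth $\chi$ supported in $B(0,2)$ and equal to one on $B(0,1)$. For a unit vector $v$, put
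$$
\varphi_v(u)=c_0\chi(u)\langle v,u\rangle,
$$
with $c_0\in(0,1]$ small enough that $\varphi_v\in\mathcal W_1$ for all $v$. Then $\nabla\varphi_v=c_0v$ on $B(0,1)$.

*Proof of Theorem 2.2.* When $W=0$ we have $F_x\le0$. Lemma A.3 and (A.8) then give $\inf A_0>0$ and $\kappa(h,0)>0$.

**For Claim 1,** fix $x$ and $W\in\mathcal W_\epsilon$. Let $y_0$ attain the maximum $D_0$ in (S), and write $x=y_0+sv$ with $s\ge0$ and $\|v\|=1$. Then
$$
s\le h\|\nabla U(x)\|+R\le2R(1+D_0).
$$
Apply Lemma A.4 with $\ell=\max\{1,32\epsilon R\}$ and $\rho=1/(4LR)$. By (A.2), we have $D(x,\cdot)\ge D_0$ on the axis of the cylinder. On the whole cylinder,
$$
D(x,y)\ge D_0-L\rho(s+\ell+1)\ge D_0-\tfrac12(1+D_0)-\ell .
$$
Also $4\epsilon s/\ell\le(1+D_0)/4$. So on the subset given by Lemma A.4,
$$
F_x(y)\le\tfrac12+5\epsilon+\ell,\qquad\|y-T(x)\|\le R+\ell+1 .
$$
These bounds, and the lower bound on the volume of the subset, do not depend on $x$ or $W$. Lemma A.3 gives a uniform positive overlap, and (A.8) proves the claim.

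**For Claim 2,** the failure of (S) with $R=n^4$ gives points $x_n$ such that, with $z_n=T(x_n)$,
$$
g_n:=\|\nabla U(x_n)\|>n^4\Big(1+\max_{y\in B(z_n,n)}D(x_n,y)\Big).
$$
We have $g_n\le\|\nabla U(0)\|+L\|x_n\|$ and $\|z_n\|\ge\frac34\|x_n\|-h\|\nabla U(0)\|$. Hence $\|z_n\|\ge cn^4$ for large $n$, and we can choose an infinite index set $\mathcal N$ for which the balls $B(z_n,2n)$ are disjoint.

Let $v_n=\nabla U(x_n)/g_n$, let the signs $\sigma_n=\pm1$ alternate along $\mathcal N$, and set
$$
W(y)=\sum_{n\in\mathcal N}\frac{\sigma_n}{n}\,\varphi_{v_n}\Big(\frac{y-z_n}{n}\Big).
$$
This function is smooth, belongs to $\mathcal W_1$, and vanishes at infinity with all its derivatives.

Fix $t\neq0$ and $\ell>0$. For $n\in\mathcal N$ with $n\ge\ell$ and $t\sigma_n>0$, and for $y\in B(z_n,\ell)$,
$$
D(x_n,y)-t\langle\nabla W(y),x_n-y\rangle\le\frac{g_n}{n^4}-\frac{c_0|t|(hg_n-\ell)}{n^2}.
$$
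The right side tends to $-\infty$, because $g_n>n^4$. Letting $n\to\infty$ and then $\ell\to\infty$ in (A.4) shows that $\inf_xA_{tW}(x)=0$. Both conclusions now follow from (A.3). ∎

*Proof of Proposition 2.4.* Subscripts $0$ and $W$ denote exact and numerical quantities. By (A.1) and the first display in the proof of Lemma A.3, both $\log r_0$ and $\log r_W$ are at least
$$
\tfrac38m\|x-y\|^2-\|x-y\|-\|\zeta\|^2/h-3 .
$$
So $\min\{r_0,r_W\}<1$ forces $\|x-y\|\le C(1+\|\zeta\|)$. By (A.1) and $\|\delta\|\le L\|x-y\|$, we also have
$$
|\log r_W-\log r_0|\le C\epsilon(1+\|\zeta\|+\|x-y\|).
$$
Therefore $|\min\{1,r_W\}-\min\{1,r_0\}|\le C\epsilon(1+\|\zeta\|)$ everywhere. Since $\int|q_W-q_0|\,dy\le C\epsilon$, we obtain
$$
|A_W(x)-A_0(x)|\le\int|\beta_W-\beta_0|(x,y)\,dy\le C\epsilon .
$$
Reversibility gives $\pi(x)\beta_W(x,y)=e^{W(x)-W(y)}\pi(y)\beta_W(y,x)$, and similarly for $\beta_0$. Hence
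$$
\int\pi(x)|\beta_W-\beta_0|(x,y)\,dx\le C\epsilon\,\pi(y).
$$
The Schur test now gives the upper bound.

For the lower bound, take $W=\epsilon\sin x_1$ and $f=\widehat\pi/\pi-1$, so that $\pi f=0$ and $\|f\|_\pi\ge c\epsilon$. Since $\kappa(h,0)>0$, we can solve $(I-P_0)g=f$ with $\|g\|_\pi\le C\|f\|_\pi$. Then
$$
\|f\|_\pi^2=\widehat\pi f=\widehat\pi\big[(P_W-P_0)g\big]\le C\|P_0-P_W\|_\pi\|f\|_\pi .\qquad∎
$$

## Appendix B. Verification for power tails

*Proof of Theorem 3.1.* We have $\nabla U(x)=pN(x)^{p-2}x$. The eigenvalues of $\nabla^2U$ lie between $p(p-1)N^{p-2}$ and $pN^{p-2}$. The upper bound $Ch$ in Claims 2–4 follows from (A.5).

**For Claim 1,** note that $\nabla W(y)=-\epsilon\theta\sin(N(y)^\theta)N(y)^{\theta-2}y$, so $W\in\mathcal W_\epsilon$. Fix $h>0$ and let $x=te_1$. Then $T(x)=(1+o(1))te_1$ as $t\to\infty$. By continuity, we can let $t\to\infty$ along a sequence on which $\sin(N(T(x))^\theta)=-1$.

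Fix $\ell$. Since $\theta<1<p$, uniformly over $y\in B(T(x),\ell)$,
$$
\nabla W(y)=\epsilon\theta t^{\theta-1}(e_1+o(1)),\qquad x-y=hp\,t^{p-1}(e_1+o(1)),\qquad D(x,y)=O(t^{3p-4}).
$$
The choice of $\theta$ gives $p+\theta-2>\max\{0,3p-4\}$. Hence $D(x,y)-\langle\nabla W(y),x-y\rangle\to-\infty$. Letting $t\to\infty$ and then $\ell\to\infty$ in (A.4) gives $\inf A_W=0$, and (A.3) applies.

**For Claim 4,** $\|x-T(x)\|\le h$, so $F_x\le2$ on $B(T(x),\sqrt h)$. Lemma A.3 and (A.8) give the lower bound.

**For Claims 2 and 3,** we proceed in three steps.

*Step 1: the curvature margin.* Put $k=(3p-4)/(p-1)\in[1,2]$, so that $\gamma=1-1/k$. For a point $x$, write $x-T(x)=sv$ with $s\ge0$ and $\|v\|=1$, and put $\sigma=\epsilon_hs$. Then
$$
\epsilon s=\lambda\sigma,\qquad\sigma^k=(h/s)^{\frac{2-p}{p-1}}s^2\quad(s>0).
$$
We always have $s\le2hN(x)^{p-1}\le N(x)/4$. If $\|x\|\ge1$, we also have $s\ge hN(x)^{p-1}$, and therefore
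$$
\sigma^k\le N(x)^{p-2}s^2\le2\sigma^k .
$$
If $\|x\|\le1$, then $s\le1/4$ and $\sigma\le1$.

On $B(x,2s)$, the function $N$ lies between $N(x)/2$ and $3N(x)/2$. The Hessian eigenvalues there lie between $\frac12N(x)^{p-2}$ and $3N(x)^{p-2}$. So (A.2) gives
$$
D(x,y)\ge\tfrac14(\sigma^k-1)\quad\text{if }\|x-y\|\ge s,\qquad D(x,y)\le12\sigma^k\quad\text{if }s\ge1,\ \|x-y\|\le2s. \tag{B.1}
$$
Since $\sigma=h\epsilon_h\|\nabla U(x)\|$ and $k\ge1$, the first bound at $y=T(x)$ implies (S).

Next, let $\ell_*=(\lambda h^\gamma)^{1/(1+2\gamma)}$. Direct substitution shows that
$$
\begin{aligned}
&E=\lambda^{1/\gamma}\le1/h&&\text{if }\ell_*\le1\text{ and }\gamma>0,\\
&E=\ell_*^2/h\ \text{ and }\ \lambda=\ell_*E^\gamma&&\text{if }\ell_*\ge1.
\end{aligned}\tag{B.2}
$$
The second line includes the case $p=3/2$, $\epsilon\ge h$, where $\ell_*=\epsilon/h$ and $E=\epsilon^2/h^3$.

*Step 2: the lower bound.* By (A.8), it suffices to show that $P_W$ has overlap $ce^{-CE}$ for every $W\in\mathcal W_\epsilon$.

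On the half ball $\{y\in B(T(x),\sqrt h):\langle y-T(x),v\rangle\le0\}$, the first bound in (B.1) gives
$$
F_x(y)\le\lambda\sigma-\sigma^k/8+2 .
$$
If $\gamma>0$, this is at most $C\lambda^{1/\gamma}+2$. If $\gamma=0$ and $\lambda\le1/8$, it is at most $2$. By Lemma A.3, this settles the first case of (B.2), and also the case $p=3/2$, $\epsilon\le h/8$.

If $\ell_*\ge1$, apply Lemma A.4 with $y_0=T(x)$, $\ell=32\ell_*$ and $\rho=\sqrt h$. It gives a set of volume at least $ch^{d/2}$ on which $\|y-T(x)\|^2/h\le1024E+1$ and
$$
F_x(y)\le\tfrac18(E^\gamma\sigma-\sigma^k)+6\le\tfrac18E+6 .
$$
The last step is Young's inequality, $E^\gamma\sigma\le E+\sigma^k$. Lemma A.3 again gives the required overlap.

*Step 3: the upper bound.* Given $s\ge\ell\ge1$, choose $x$ with $\|x-T(x)\|=s$. This is possible because $p>1$. Take
$$
W(y)=\epsilon\,\varphi_v\big((y-T(x))/\ell\big)\in\mathcal W_\epsilon .
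$$
On $B(T(x),\ell)$ we have $\|x-y\|\le2s$ and $\langle w_y,x-y\rangle\ge c_0\lambda\sigma/\ell-1$. For $1\le b\le\ell/\sqrt h$, apply (A.4) with radius $b\sqrt h$. Together with (A.3) and (B.1), this gives
$$
\kappa_*(h,\epsilon)\le Ce^{-cb^2}+Cb^d\exp\big(12\sigma^k-c_0\lambda\sigma/\ell\big). \tag{B.3}
$$

Suppose $\gamma>0$, and define $\eta\in(0,1)$ by $12\eta^{k-1}=c_0/2$. We may assume $E\ge1/\eta$, since otherwise the bound $Ce^{-cE}$ is trivial. Choose
$$
\ell=\max\{1,\ell_*\},\qquad\sigma=\eta E^{1/k},\qquad b=\sqrt E .
$$
By (B.2), we have $\lambda=\ell E^\gamma$ and $b\le\ell/\sqrt h$. Also $s=\eta E\ell/\epsilon\ge\ell$. The last exponent in (B.3) equals $-c_0\eta E/2$, so $\kappa_*\le Ce^{-cE}$.

Suppose $\gamma=0$ and $\lambda\ge24/c_0$. Choose $\ell=c_0\lambda/24$ and $b=\ell/\sqrt h$. The last exponent in (B.3) is $-12\sigma$. Letting $s\to\infty$ gives $\kappa_*\le Ce^{-c\epsilon^2/h^3}$. ∎

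## Appendix C. Verification for Gaussian targets

*Proof of Theorem 4.1.* All constants in this proof are universal. With $\zeta=y-(1-h)x$ and $\tilde\zeta=x-(1-h)y$, expanding the squares gives
$$
\log r=\frac h4\big(\|x\|^2-\|y\|^2\big)+W(x)-W(y)+\frac12\langle\zeta,w_x\rangle-\frac12\langle\tilde\zeta,w_y\rangle+\frac h4\big(\|w_x\|^2-\|w_y\|^2\big). \tag{C.1}
$$

**Step 1: an overlap bound.** Let $h\le1/4$ and $W\in\mathcal W_\epsilon$. Under the proposal, $\zeta=\sqrt{2h}\xi-hw_x$. With probability at least $0.98$, we have $\|\xi\|\le10\sqrt d$ and $|\langle\xi,x\rangle|\le10\|x\|$. On this event,
$$
\|\zeta\|\le15\sqrt{hd},\qquad\|\tilde\zeta\|\le2h\|x\|+15\sqrt{hd},\qquad\|x\|^2-\|y\|^2\ge h\|x\|^2-30\sqrt h\|x\|-225hd .
$$
Writing $t=h\|x\|$, we obtain from (C.1)
$$
\log r\ge t^2/4-Ct-C(1+h^2d+\epsilon\sqrt{hd})\ge-C(1+h^2d+\epsilon\sqrt{hd}).
$$
If $\|x-x'\|\le\sqrt h$, the two proposal means differ by at most $\sqrt h+2h\le2\sqrt h$. The proposal laws therefore share mass at least $\mathbb P(|\xi_1|\ge1/\sqrt2)>0.47$. Removing the two exceptional events shows that $P_W$ has overlap
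$$
a=0.4\exp\big(-C(1+h^2d+\epsilon\sqrt{hd})\big). \tag{C.2}
$$
For $d$ below any fixed constant, (C.2) with $h=1/4$, (A.8) and $\kappa\le1$ prove the theorem. From now on, $d$ exceeds a large universal constant.

**Step 2: the lower bound.** Take $h=\eta h_*$, where $\eta$ is a constant small enough that (C.2) gives $a\ge cd^{-1/8}$. For large $d$ we have $1/d\le h\le\sqrt{\log d/d}$. By (A.6), it suffices to prove
$$
J_{P_W}(S)\ge c\sqrt h\,m\qquad\text{whenever }0<m=\widehat\pi(S)\le1/2. \tag{C.3}
$$
If $m\le\exp(-d^{1/4})$, then $i(m)\ge cd^{1/8}$. Since $\sqrt h\,d^{1/8}\le1$, Lemma A.2 gives (C.3).

For larger sets, we compare $P_W$ with the kernel $Q(x,\cdot)=\mathcal N(\varrho x,2hI)$, where $\varrho=\sqrt{1-2h}$. This kernel is $\pi$-reversible and has overlap $0.4$. Lemma A.2, applied to $S$ or to $S^c$, gives $J_Q(S)\ge c\sqrt h\,m$.

For $y=\varrho x+\sqrt{2h}\xi$, we have
$$
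\Lambda(x,y):=\log\frac{\widehat\pi(x)q(x,y)}{\pi(x)Q(x,y)}\ge-2+\langle\xi,u\rangle-\frac{\|u\|^2}{2},\qquad u=\frac{(1-h-\varrho)x-hw_x}{\sqrt{2h}} .
$$
Here $0\le1-h-\varrho\le h^2$. So if $\|x\|\le2\sqrt d$, then $\|u\|^2\le4h^3d+h\le d^{-1/3}$. Also $\pi(\|x\|>2\sqrt d)\le e^{-d/2}$. Hence $\{\Lambda<-4\}$ has probability at most $2\exp(-d^{1/3}/2)$ under $\pi(dx)Q(x,dy)$. This measure is symmetric, so the set
$$
\mathcal B=\{(x,y):\min\{\Lambda(x,y),\Lambda(y,x)\}<-4\}
$$
has probability at most $4\exp(-d^{1/3}/2)$.

Outside $\mathcal B$,
$$
\widehat\pi(x)\beta(x,y)=\min\{\widehat\pi(x)q(x,y),\widehat\pi(y)q(y,x)\}\ge e^{-4}\pi(x)Q(x,y).
$$
Let $\mathcal B_x$ be the section of $\mathcal B$ at $x$. Then $P_W(x,S)\ge e^{-6}Q(x,S\setminus\mathcal B_x)$, and likewise for $S^c$. It follows that
$$
J_{P_W}(S)\ge e^{-14}\int\big[Q(x,S)Q(x,S^c)-Q(x,\mathcal B_x)\big]\pi(dx)\ge e^{-14}\big(c\sqrt h\,m-4e^{-d^{1/3}/2}\big).
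$$
Since $h\ge1/d$, this proves (C.3) for $m>\exp(-d^{1/4})$ when $d$ is large.

**Step 3: the upper bound.** Let $W=\epsilon\cos\|\cdot\|$. Then $w_y=-\epsilon\sin(\|y\|)\,y/\|y\|$ and $w_0=0$, so $W\in\mathcal W_\epsilon$. Put $M=64^2$. If $h\le Mh_*$, then (A.5) gives $\kappa(h,W)\le Ch_*$.

Now suppose $h>Mh_*$. Then
$$
\max\{h^2d,\ \epsilon\sqrt{hd}\}\ge64\log d. \tag{C.4}
$$
Since $h_*\ge1/d$, by (A.3) it is enough to find a point $x$ with $A_W(x)\le C/d$.

*Case 1: $h^3d\ge64\epsilon^2$.* Here $h^2d\ge8\epsilon\sqrt{hd}$, so (C.4) gives $h^2d\ge64\log d$. Take $x=0$. Then $y=\sqrt{2h}\xi$, and $\|y\|\ge\sqrt{hd}$ except with probability at most $e^{-d/16}$.

We have $4|1-h|\epsilon\le h^{3/2}\sqrt d$. This follows from the case assumption when $h\le1$, and from $d\ge16$ when $h\ge1$. So when $\|y\|\ge\sqrt{hd}$, (C.1) gives
$$
\log r\le2-\frac h4\|y\|^2+\frac{|1-h|\epsilon}{2}\|y\|\le2-\frac{h^2d}{8}.
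$$
Hence $A_W(0)\le C/d$.

*Case 2: $h^3d<64\epsilon^2$.* Here $h\le4d^{-1/3}$ and $h^2d<8\epsilon\sqrt{hd}$. Put $b=\sqrt{2hd}$. By (C.4), $\epsilon b\ge8\log d$, so $b$ is large. Choose $t\in[b+1,b+8]$ with $\sin t=1$. Then $\sqrt{t^2-b^2}\le5\sqrt b$.

The proposal mean from $se_1$ is $((1-h)s+h\epsilon\sin s)e_1$. Its first coordinate is continuous in $s$, vanishes at $0$, and is at least $(1-2h)s$ for $s\ge0$. So it equals $\sqrt{t^2-b^2}$ for some $s\le6\sqrt b\le b/4$. Take $x=se_1$, so that $\mathbb E\|y\|^2=t^2$.

The norm $\|y\|$ is a $\sqrt{2h}$-Lipschitz function of $\xi$. The Gaussian Poincaré inequality gives $|\mathbb E\|y\|-t|\le\sqrt{2h}\le1/2$. By Gaussian concentration, except with probability at most $4e^{-1/(16h)}$,
$$
\big|\|y\|-t\big|\le1\qquad\text{and}\qquad|\sqrt{2h}\,\xi_1|\le1 .
$$
On this event, $\|y\|\ge b\ge4\|x\|$ and $\sin\|y\|\ge1/2$. Since $w_x$ is parallel to $e_1$, we also have $|\langle\zeta,w_x\rangle|\le2$. Finally,
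$$
-\frac12\langle\tilde\zeta,w_y\rangle=\frac\epsilon2\sin\|y\|\,\Big(\frac{\langle x,y\rangle}{\|y\|}-(1-h)\|y\|\Big)\le-\frac{\epsilon b}{8}.
$$
Thus (C.1) gives $\log r\le4-\log d$, and
$$
A_W(x)\le4e^{-d^{1/3}/64}+e^4/d\le C/d .\qquad∎
$$
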